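# How Much Can the Grouping of Variables Matter in the Alternating Proximal Gradient Method?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating proximal gradient method (APGM) splits the blocks of a linearly constrained separable convex problem into two groups and updates the groups in turn. When one group is empty, it becomes the linearized augmented Lagrangian method (LAL). We compare different groupings on the same problem. Speed is measured by the number $K$ of iterations that halve the distance to the KKT set from every starting point near a given KKT point. Each grouping uses its best constant penalty parameter and its best constant blockwise step sizes in the standard range. We prove that a change of grouping raises $K$ to at most $CK^e$, where $C$ is an absolute constant. The exponent is $e=1$ if the two groups are exchanged, $e=3/2$ if LAL is replaced by APGM, and $e=2$ otherwise. Each exponent is attained on convex quadratic programs. In particular, there are problems on which LAL needs $O(L)$ iterations, while APGM needs $\Omega(L^2)$ with its largest standard step sizes and $\Omega(L^{3/2})$ with any constant parameters. We also show that it is NP-hard to select a grouping with a guaranteed exponent smaller than two.

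**Key words.** Alternating Proximal Gradient Method, Linearized Augmented Lagrangian Method, Gauss-Seidel and Jacobi Methods, Iteration Complexity

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

This paper concerns the separable convex problem

$$\min\ F(x):=\sum_{j=1}^N f_j(x_j)\quad\text{s.t.}\quad \mathcal Ax:=\sum_{j=1}^N A_jx_j=b, \tag{1.1}$$

where the $f_j$ are closed proper convex functions on Euclidean spaces. We assume throughout that (1.1) has a KKT point.

A *grouping* is an ordered partition $\mathcal G=(G_1,G_2)$ of $\{1,\dots,N\}$. It is *trivial* if one group is empty. Let $A$ and $B$ be obtained from $\mathcal A$ by setting to zero the blocks outside $G_1$ and $G_2$, respectively, so that $\mathcal A=A+B$. For a penalty parameter $\mu>0$ and step sizes $\tau_j>0$, consider the iteration

$$\left\{\begin{array}{ll}
x_j^{k+1}:=\mathrm{Prox}\big(f_j,\mu\tau_j,\ x_j^k-\tau_jA_j^\top(Ax^k+Bx^k-b-\mu\lambda^k)\big), & j\in G_1,\\
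x_j^{k+1}:=\mathrm{Prox}\big(f_j,\mu\tau_j,\ x_j^k-\tau_jA_j^\top(Ax^{k+1}+Bx^k-b-\mu\lambda^k)\big), & j\in G_2,\\
\lambda^{k+1}:=\lambda^k-(\mathcal Ax^{k+1}-b)/\mu,
\end{array}\right. \tag{1.2}$$

where $\mathrm{Prox}(h,\xi,z)$ minimizes $h(\cdot)+\|\cdot-z\|^2/(2\xi)$. With one step size for each group, (1.2) is the APGM of Ma [10]. With a trivial grouping it is LAL [17]. Giving each block its own step size amounts to rescaling the blocks.

Ma proved global convergence of APGM and then discussed its speed [10, Sections 3.2 and 3.3]. He argued that APGM should be faster than LAL because it uses newer information and permits longer steps. He also recommended the grouping that permits the longest steps. His experiments support both recommendations.

This discussion leads to a question that convergence rates over a problem class do not answer. *If one grouping solves a given problem in $K$ iterations, how many iterations can another grouping need on that same problem?*

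**Our contributions.** Let $K(\mathcal G)$ be the local halving time of (1.2), minimized over constant $\mu$ and constant blockwise step sizes in the standard range. The precise definition is in Section 2.1. Put

$$e(\mathcal G,\mathcal G'):=\begin{cases}1,&\text{if }\mathcal G'\text{ equals }\mathcal G\text{ up to the order of the groups},\\ 3/2,&\text{if }\mathcal G\text{ is trivial and }\mathcal G'\text{ is not},\\ 2,&\text{otherwise}.\end{cases} \tag{1.3}$$

i) We prove that $K(\mathcal G')\le C\,K(\mathcal G)^{e(\mathcal G,\mathcal G')}$ for every problem (1.1), with an absolute constant $C$. No smoothness, strong convexity or rank condition is needed. A version with an additive tolerance also applies when convergence is sublinear.

ii) We show that the exponent (1.3) is optimal for every pair of groupings, already on convex quadratic programs. Thus either of APGM and LAL can be slower than the other by an unbounded factor after tuning, and the two worst cases have different exponents.

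iii) We give problems on which LAL has halving time $O(L)$, while APGM with its largest standard steps, which are twice as long, has halving time $\Omega(L^2)$. On these problems the best order for APGM is $L^{3/2}$. It is reached by *shortening* the steps to order $L^{-1/2}$.

iv) By i), every grouping satisfies $K(\mathcal G)\le CK_{\min}^2$, where $K_{\min}$ is the halving time of the best grouping. We show that finding a grouping with guarantee $O(K_{\min}^{2-\epsilon})$ is NP-hard for every fixed $\epsilon\in(0,1)$.

**Organization.** Section 2 defines the halving time and collects estimates for a single run. Section 3 proves the upper bounds and discusses related work. Section 4 constructs the worst-case problems and proves the hardness result. Section 5 concludes.

## 2. Groupings and their speed

We write $a\lesssim b$ or $a=O(b)$ for a bound with an absolute constant, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unmarked norms are Euclidean or spectral, and $\Delta u^k:=u^{k+1}-u^k$.

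**2.1. The halving time.** Let $u=(x,\lambda)$. The KKT operator

$$\Phi(u):=\big(\partial F(x)-\mathcal A^\top\lambda,\ \mathcal Ax-b\big)$$

is maximal monotone. We denote its zero set by $\mathcal Z$. The optimality conditions of (1.2) can be written as

$$0\in\Phi(u^{k+1})+\big(\mu^{-1}(\Gamma^{-1}-U)\Delta x^k,\ \mu\Delta\lambda^k\big), \tag{2.1}$$

where $\Gamma:=\mathrm{diag}(\tau_jI)$ and

$$U:=\mathcal A^\top\mathcal A-B^\top A=A^\top A+\mathcal A^\top B. \tag{2.2}$$

Note that $\|U\|\le2\|\mathcal A\|^2$.

We call $\pi=(\mu,\tau_1,\dots,\tau_N)$ *admissible* for $\mathcal G$ if

$$\Big\|\sum_{j\in G_i}\tau_jA_jA_j^\top\Big\|\le1,\qquad i=1,2. \tag{2.3}$$

This is the standard range. With one step size per group, it is the range of [10, Theorem 3.2] together with its boundary, which is used in the experiments of [10]. Define

$$\|u\|_\pi^2:=\sum_j\frac{\|x_j\|^2}{\mu\tau_j}+\mu\|\lambda\|^2,\qquad d_\pi(u):=\min_{v\in\mathcal Z}\|u-v\|_\pi .$$

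Fix $u^*\in\mathcal Z$, and let $T$ be the map $u^k\mapsto u^{k+1}$. The *halving time* $K(\mathcal G,\pi)$ is the least $k\ge1$ such that $d_\pi(T^ku)\le\frac12d_\pi(u)$ for all $u$ in some neighborhood of $u^*$. It is infinite if there is no such $k$. We set

$$K(\mathcal G):=\min\{K(\mathcal G,\pi):\ \pi\text{ is admissible for }\mathcal G\}.$$

The dependence of the norm on $\pi$ does not distort our comparisons. The upper bounds compare runs whose norms are proportional, and the lower bounds are bounds on spectral radii.

**2.2. Basic estimates.** Make the substitutions

$$x_j\to x_j/\sqrt{\mu\tau_j},\qquad \lambda\to\sqrt\mu\,\lambda,\qquad A_j\to\sqrt{\tau_j}A_j,\qquad b\to b/\sqrt\mu,$$

and express $f_j$ in the new variable. Then (1.2) has $\mu=\tau_j=1$, the norm $\|\cdot\|_\pi$ is Euclidean, and (2.3) reads $\|A\|,\|B\|\le1$. In particular $\|\mathcal A\|^2\le2$. We call these coordinates *normalized*, and in them we write $d$ for $d_\pi$.

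The following lemma combines standard arguments from [10, 7, 5]. We give the proof because we need absolute constants up to the boundary of (2.3).

**LEMMA 2.1.** *In normalized coordinates with $\|A\|,\|B\|\le1$, the following hold for all $k\ge0$.*

(i) *$\|T^ku-T^kv\|\le3\|u-v\|$ for all $u,v$.*

(ii) *$\|\Delta u^k\|\le27\|w\|$ for every $w\in\Phi(u^0)$.*

(iii) *$\|\Delta u^k\|\lesssim d(u^0)/\sqrt{k+1}$.*

*In particular, the points of $\mathcal Z$ are fixed, and $d(T^ku)\le3d(u)$.*

*Proof.* Let $H:=\mathrm{diag}(I-A^\top A,I)$. Since $A$ and $B$ act on disjoint sets of blocks,

$$\|Bx\|^2+\|\lambda\|^2\le\|u\|_H^2=\|u\|^2-\|Ax\|^2. \tag{2.4}$$

By (2.1) and (2.2), $-H\Delta u^k\in\Phi(x^{k+1},\lambda^{k+1}+B\Delta x^k)$. If $g^k=(g_x^k,g_\lambda^k)$ is the difference of two runs, monotonicity of $\Phi$ gives

$$\|g^{k+1}\|_H^2+\|\Delta g^k\|_H^2+2\langle\Delta g_\lambda^k,B\Delta g_x^k\rangle\le\|g^k\|_H^2. \tag{2.5}$$

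By (2.4), $\|g^k\|_H$ is therefore nonincreasing. The multiplier update gives $Ag_x^{k+1}=g_\lambda^k-g_\lambda^{k+1}-Bg_x^{k+1}$, so $\|Ag_x^{k+1}\|\le(1+\sqrt2)\|g^0\|$. Since $1+(1+\sqrt2)^2<9$, we obtain (i).

Next let $w=(w_x,w_\lambda)\in\Phi(u^0)$. Then

$$\begin{aligned}x^0&=\mathrm{Prox}(F,1,\ x^0+\mathcal A^\top\lambda^0+w_x),\\ x^1&=\mathrm{Prox}(F,1,\ x^0+\mathcal A^\top\lambda^0-\mathcal A^\top w_\lambda-B^\top A\Delta x^0).\end{aligned}$$

Proximal mappings are nonexpansive. Hence the first group moves by at most $2\|w\|$, the second by at most $4\|w\|$, and the multiplier by at most $7\|w\|$. Thus $\|\Delta u^0\|\le9\|w\|$, and (ii) follows from (i).

For (iii), put $d_0:=d(u^0)$ and $q_k:=\|\Delta x^k_{G_2}\|^2-\|B\Delta x^k\|^2\ge0$. By (i), $\|\Delta u^0\|\le4d_0$. Apply monotonicity to the $G_2$ rows of (2.1) at two consecutive iterations. This gives

$$2\langle\Delta\lambda^k,B\Delta x^k\rangle\ge q_k-q_{k-1},\qquad k\ge1.$$

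Use (2.5) with the second run fixed at the projection of $u^0$ onto $\mathcal Z$, and sum over $k\ge1$. We get $\sum_{k\ge1}\|\Delta u^k\|_H^2\le d_0^2+q_0\le17d_0^2$. For $k\ge1$ we also have $A\Delta x^k=\Delta\lambda^{k-1}-\Delta\lambda^k-B\Delta x^k$. By (2.4), it follows that $\sum_{k\ge0}\|\Delta u^k\|^2\lesssim d_0^2$. Finally, (i) gives $\|\Delta u^k\|\le3\|\Delta u^l\|$ for $l\le k$, which proves (iii). □

## 3. Comparison of groupings

The grouping enters (2.1) only through $U$. Two kinds of terms in this matrix have little effect over many iterations. A term with left factor $\mathcal A^\top$ shifts the multiplier by a small amount. A term with right factor $\mathcal A$ acts on a difference of constraint residuals and can be absorbed into a small shift of $x$. Only the remaining terms cause an error that grows linearly with the number of iterations.

**3.1. Comparison result.** We first make this precise. Assume $\|\mathcal A\|^2\le2$. For an integer $m\ge1$, an *$m$-run* is a run of (1.2) with $\mu=m$ and all $\tau_j=m^{-2}$. Let $S$ be symmetric with $\frac13I\preceq S\preceq3I$, and let $0\le\eta\le4$. We say that an $m$-run has *type $(S,\eta)$* if

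$$I-m^{-2}U=S+\mathcal A^\top Y+Z\mathcal A+W \tag{3.1}$$

for some matrices with $\|Y\|,\|Z\|\le3$ and $\|W\|\le\eta$.

**LEMMA 3.1.** *Let $(u^k)$ be a $1$-run and $(v^k)$ an $m$-run, possibly with different groupings, both of type $(S,\eta)$. Assume that $u^0=v^0=(x^0,\lambda^0)$ and that*

$$\|\mathcal Ax^0-b\|\le r,\qquad \|\Delta u^k\|\le r,\qquad m\|\Delta v^k\|\le r\qquad(k\ge0).$$

*Then $\|u^k-v^{mk}\|\lesssim r(\sqrt k+\eta k)$ for all $k\ge1$.*

*Proof.* Write $v^k=(x^k,\lambda^k)$, put $\mathbf S:=\mathrm{diag}(S,I)$, and define

$$\begin{aligned}p^k&:=\big(x^k+S^{-1}Z(\mathcal Ax^k-b),\ \lambda^k\big),\\ \bar p^k&:=\big(x^{k+1},\ \lambda^{k+1}-mY\Delta x^k\big),\\ \varepsilon_p^k&:=\big(mS^{-1}W\Delta x^k,\ 0\big).\end{aligned}$$

By (2.1) and (3.1), $-\mathbf S(m\Delta p^k+\varepsilon_p^k)\in\Phi(\bar p^k)$. Since $\mathcal Ax^{k+1}-b=-m\Delta\lambda^k$, all constraint residuals have norm at most $r$. Hence $\|p^k-v^k\|\lesssim r$.

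Let $p(t)$ be the piecewise linear curve with $p(k/m)=p^k$. On $(k/m,(k+1)/m)$ put $\bar p(t):=\bar p^k$ and $\varepsilon_p(t):=\varepsilon_p^k$. For almost every $t$,

$$-\mathbf S(\dot p+\varepsilon_p)\in\Phi(\bar p),\qquad \|\dot p\|+\|p-\bar p\|\lesssim r,\qquad\|\varepsilon_p\|\lesssim\eta r. \tag{3.2}$$

Construct $q,\bar q,\varepsilon_q$ in the same way from $(u^k)$, with $m=1$.

Put $a:=\dot p+\varepsilon_p-\dot q-\varepsilon_q$ and $\phi:=\|p-q\|_{\mathbf S}$. Monotonicity gives $\langle a,\bar p-\bar q\rangle_{\mathbf S}\le0$. Therefore

$$\tfrac12(\phi^2)'\le\langle a,(p-\bar p)-(q-\bar q)\rangle_{\mathbf S}-\langle\varepsilon_p-\varepsilon_q,p-q\rangle_{\mathbf S}\lesssim r^2+\eta r\phi .$$

Since $\phi(0)\lesssim r$, the maximum $\phi_*$ of $\phi$ on $[0,k]$ satisfies $\phi_*^2\lesssim kr^2+\eta kr\phi_*$. Thus $\phi_*\lesssim r(\sqrt k+\eta k)$. The points $p(k)$ and $q(k)$ are within $O(r)$ of $v^{mk}$ and $u^k$, which proves the lemma. □

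We can now compare two groupings. For parameters $\pi$, write

$$\pi_m:=(m\mu,\ \tau_1/m^2,\dots,\tau_N/m^2).$$

Then $\|\cdot\|_{\pi_m}=\sqrt m\,\|\cdot\|_\pi$.

**THEOREM 3.2.** *There is an absolute constant $C$ with the following property. Let $\pi$ be admissible for $\mathcal G$, with iteration map $T$. Assume that, for some integer $K\ge1$, some $R\in(0,\infty]$ and some $\epsilon\ge0$,*

$$d_\pi(T^Ku)\le\tfrac12d_\pi(u)+\epsilon\qquad\text{whenever }\|u-u^*\|_\pi\le R. \tag{3.3}$$

*Choose $\mathcal G'$, $m$ and $K'$ in one of the following ways.*

(a) *$\mathcal G'=(G_2,G_1)$, $m=1$ and $K'=CK$.*

(b) *$\mathcal G$ is trivial, $\mathcal G'$ and the integer $m\ge1$ are arbitrary, and $K'=C(m^2K+K^2/m^2)$.*

(c) *$\mathcal G'$ is arbitrary, $m=2$ and $K'=CK^2$.*

*Then $\pi_m$ is admissible for $\mathcal G'$, and the corresponding map $T'$ satisfies*

$$d_\pi(T'^ku)\le\tfrac12d_\pi(u)+6\epsilon\qquad\text{whenever }\|u-u^*\|_\pi\le R/9\text{ and }k\ge K'.$$

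*Proof.* Use coordinates normalized for $\pi$. Then $T$ generates $1$-runs and $T'$ generates $m$-runs. Admissibility is immediate in case (a). It follows from $\|\mathcal A\|\le1$ in case (b), and from $\|\mathcal A\|^2\le2$ in case (c). Because the norms are proportional, parts (i) and (iii) of Lemma 2.1 hold for $T'$ in these coordinates.

We next find a common type. Let $U'$ be the matrix (2.2) for $\mathcal G'$.

In case (a), $U'=U^\top$. Take $S:=I-A^\top A+\mathcal A^\top\mathcal A$. Then

$$I-U=S-\mathcal A^\top(\mathcal A+B),\qquad I-U'=S-(\mathcal A+B)^\top\mathcal A,$$

and $\|\mathcal A+B\|\le3$. We have $S\preceq3I$ and

$$x^\top Sx=\big(\|x_{G_1}\|^2-\|Ax\|^2\big)+\|x_{G_2}\|^2+\|\mathcal Ax\|^2.$$

The first term is nonnegative, and $\|Ax\|^2\le2\|\mathcal Ax\|^2+2\|x_{G_2}\|^2$. Hence $S\succeq\frac13I$, and both runs have type $(S,0)$.

In case (b), $U=\mathcal A^\top\mathcal A$ and $\|U'\|\le2$. Take $Y=-\mathcal A$ for the first run and $W=-m^{-2}U'$ for the second, with the other correction terms zero. Both runs have type $(I,2m^{-2})$.

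In case (c), take $Y=Z=0$. Both runs have type $(I,4)$.

Now let $(v^k)$ be a run of $T'$ with $\|v^0-u^*\|\le R/9$, and put $d_0:=d(v^0)$. Fix $n\ge1$. By Lemma 2.1(iii),

$$m\|\Delta v^k\|\lesssim md_0/\sqrt n\qquad(k\ge n-1).$$

By (2.1), $\Phi(v^n)$ contains a vector of norm $O(md_0/\sqrt n)$. Start a run of $T$ at $u^0:=v^n$. Lemma 2.1(ii) shows that Lemma 3.1 applies to $(u^k)$ and $(v^{n+k})$ with $r\lesssim md_0/\sqrt n$. Hence

$$\|u^{6K}-v^{n+6mK}\|\lesssim\frac{md_0}{\sqrt n}\big(\sqrt K+\eta K\big).$$

The left side is at most $d_0/10$ if $n=\lceil C_1m^2(K+\eta^2K^2)\rceil$ with a large absolute constant $C_1$.

By Lemma 2.1(i), $d(u^0)\le3d_0$ and $\|u^k-u^*\|\le R$ for all $k$. Six applications of (3.3) give $d(u^{6K})\le3d_0/64+2\epsilon$. Therefore

$$d(v^{n+6mK})\le d_0/6+2\epsilon .$$

All later iterates have distance at most three times this bound. Substituting $\eta=0$, $2m^{-2}$ and $4$ into $n+6mK$ gives the three values of $K'$. □

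**COROLLARY 3.3.** *For every problem (1.1), every $u^*\in\mathcal Z$ and all groupings $\mathcal G,\mathcal G'$,*

$$K(\mathcal G')\lesssim K(\mathcal G)^{e(\mathcal G,\mathcal G')}.$$

*Proof.* If $K=K(\mathcal G)$ is finite, apply Theorem 3.2 with $\epsilon=0$. In case (b), take $m=\lceil K^{1/4}\rceil$. □

In cases (a) and (b), a method with one step size per group is mapped to another such method. These cases therefore apply to the algorithms exactly as stated in [10]. Case (c) needs blockwise step sizes only when the steps in $\pi$ are unequal.

**3.2. Relation to existing works.** For a linear system with two blocks, Young's theory [18] shows that Gauss-Seidel iteration has exactly twice the asymptotic rate of Jacobi iteration. Section 4 shows that no comparison up to a constant holds between APGM and LAL, in either direction.

Shefi and Teboulle [12] and Xu [15] proved ergodic $O(1/k)$ rates for parallel, alternating and hybrid linearized methods. Such bounds do not relate the speeds of two methods on one instance. Sun, Wu, Yuan and Yin [13] construct two-block reformulations by graph bipartization, whereas we keep the formulation fixed.

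Yan and Yin [16] showed that the two update orders of the alternating direction method of multipliers (ADMM) are equivalent when one function is quadratic. Bauschke and Moursi [2] studied the same issue for Douglas-Rachford splitting, where the two orders differ in general. Theorem 3.2(a) compares the two orders up to a constant for arbitrary convex functions. It includes ADMM with identity coefficient matrices.

The upper bound in case (c) is the one suggested by the known relation between linear convergence and error bounds; see Luke, Teboulle and Thao [9]. Our contribution in that case is its sharpness under regrouping. Applegate et al. [1] exhibit a quadratic gap of another kind, between a primal-dual method and its restarted version. To our knowledge, the exponent $3/2$, the classification (1.3) and the hardness result are new.

The $\sqrt k$ estimate in Lemma 3.1 is of Crandall-Liggett type [3], and the use of two interpolants follows the error analysis of implicit Euler schemes [11]. Continuous-time models of ADMM appear in [6]. The modified energy in Lemma 4.1 below is a standard device in hypocoercivity [14].

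## 4. Worst-case problems

Throughout this section $L\ge100$ is an integer. All problems are homogeneous convex quadratic programs with $\mathcal Z=\{0\}$. Thus $T$ is a matrix, and we denote its spectral radius by $\varrho$. If $\|T^K\|_\pi\le\frac12$, then $1-K(1-\varrho)\le\varrho^K\le\frac12$. Hence, for $\gamma>0$,

$$1-\varrho\le\gamma\quad\Longrightarrow\quad K(\mathcal G,\pi)\ge\frac1{2\gamma}. \tag{4.1}$$

We call $T$ *fast* if $\|T^k\|_\pi\lesssim\sqrt{L/k}$ for all $k\ge1$. A fast iteration has halving time $O(L)$.

**4.1. Three components.** Our problems are assembled from components with separate variables and constraints. Each block $x_j$ collects the component variables assigned to it. The matrix $T$ is then the direct sum of the iteration matrices of the components.

*Component 1. Anchor of weight $a>0$.* There is one scalar variable $y$, with objective zero and constraint $ay=0$. If its step size is $\tau$ and $\beta:=\tau a^2$, the characteristic polynomial of the iteration is $\zeta^2-2(1-\beta)\zeta+1-\beta$. Therefore, for every $\mu$,

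$$\varrho=\sqrt{1-\beta}\quad\text{if }\beta\le1,\qquad\varrho\ge1\quad\text{if }\beta\ge4/3. \tag{4.2}$$

*Component 2. Link.* There are scalars $y_1,y_2$ in different blocks, with objective $\frac12(y_1^2+y_2^2)$ and constraint $y_1+y_2=0$.

*Component 3. Oscillator.* Let $s\in\{1,2\}$, $0<\sigma\le1/10$ and $0\le t\le1/36$. Put

$$J:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad E:=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad P:=\frac{2I+J}{10},\quad D:=\sigma(I-tJ).$$

The variables $y_0,\dots,y_s\in\mathbb R^2$ lie in different blocks, and the problem is

$$\min\ \frac1L\,y_0^\top Ey_0\quad\text{s.t.}\quad P(y_0-y_l)=0\ \ (l=1,\dots,s),\qquad Dy_0=0. \tag{4.3}$$

We denote the multipliers by $\lambda_1,\dots,\lambda_s,\nu$. The constraint matrix is nonsingular, and its squared norm is at most $(s+1)\|P\|^2+\|D\|^2\le0.3$.

Within this component, let $\tau_l$ be the step size of $y_l$, and put $\bar\tau:=(\sum_{l=0}^s\tau_l^{-1})^{-1}$. Let $\kappa$ be the number of $y_l$ whose group differs from that of $y_0$. With $\mathbf 1:=[I,\dots,I]^\top$, formula (2.2) gives $\mathbf 1^\top U\mathbf 1=\kappa P^2+D^2$. Thus

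$$\mathbf 1^\top(\Gamma^{-1}-U)\mathbf 1=M-D^2,\qquad M:=\bar\tau^{-1}I-\kappa P^2. \tag{4.4}$$

Since $P^2=(5I+4J)/100$, we can write

$$M=M_{11}(I-\chi J),\qquad M_{11}=\bar\tau^{-1}-\frac\kappa{20},\qquad\chi:=\frac{4\kappa\bar\tau}{100-5\kappa\bar\tau}. \tag{4.5}$$

The slow motion of this component is described by

$$M\dot z=-\tfrac2LEz+D\nu,\qquad\dot\nu=-Dz. \tag{4.6}$$

This is a pair of coupled oscillators, of which only the second is damped. They decouple when $D^2$ is proportional to $M$. The grouping changes $M$, so it can create the coupling or cancel it. The next two lemmas quantify these two effects.

**LEMMA 4.1.** *Let $\pi$ be admissible, with $\mu=1$ and all step sizes in $\{1/2,1\}$. The iteration is fast on links, on anchors of weight $1$ or $L^{-1/2}$, and on the following oscillators:*

(a) *$D=I/L$ and $\kappa\ge1$;*

(b) *$s=1$, $\kappa=0$, $\tau_0=\tau_1=1/2$, and $D=I/j-J/L$ with $\sqrt L\le j\le L/36$.*

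*Proof.* The norm $\|\cdot\|_\pi$ is within a factor $\sqrt2$ of the Euclidean norm. Take $\|u^0\|=1$. For links and anchors, $\Phi$ is a matrix with $\|\Phi^{-1}\|\lesssim\sqrt L$. By (2.1) and Lemma 2.1(iii), $\|u^k\|\lesssim\sqrt L\,\|\Delta u^{k-1}\|\lesssim\sqrt{L/k}$.

For the oscillators, write (4.6) as $\dot\xi=\mathcal L\xi$ with $\xi=(z,\nu)$. We first find a quadratic form $V(\xi)\asymp\|\xi\|^2$ whose inner product satisfies

$$\langle\mathcal L\xi,\xi\rangle_V\le-\frac cLV(\xi) \tag{4.7}$$

with an absolute constant $c>0$.

In case (a), $L\mathcal L$ is one of finitely many matrices that do not depend on $L$. In time units of length $L$, the energy $z^\top Mz+\|\nu\|^2$ has derivative $-4z^\top Ez$. Hence no eigenvalue has positive real part. An eigenvector for an imaginary eigenvalue $\mathrm i\beta$ would satisfy

$$Ez=0,\qquad\nu=\mathrm i\beta Mz,\qquad z=-\mathrm i\beta\nu.$$

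Then $z\ne0$ and $\beta^2Mz=z$, so $e_1=(1,0)^\top$ would be an eigenvector of $M$. This is false, because $M_{21}=-\kappa/25\ne0$. All eigenvalues thus have negative real part, and Lyapunov's theorem gives (4.7).

In case (b), $M=4I$. Put $w:=2z$ and $\omega:=L/j\ge36$. In time units of length $2L$, system (4.6) becomes

$$\dot w_1=\omega\nu_1-\nu_2,\quad\dot w_2=-w_2+\omega\nu_2-\nu_1,\quad\dot\nu_1=-\omega w_1+w_2,\quad\dot\nu_2=-\omega w_2+w_1 .$$

Let $h:=\|w\|^2+\|\nu\|^2$ and

$$V:=2h-\frac2\omega w_2\nu_2-w_1\nu_2+w_2\nu_1 .$$

Then $h\le V\le3h$, and differentiation gives

$$\dot V=-h-w_2\nu_1-\frac2\omega\,(w_1w_2-w_2\nu_2-\nu_1\nu_2)\le-\frac h4 .$$

This proves (4.7) in case (b).

We now return to the iteration. Fix $n\ge1$ and put $r:=n^{-1/2}$. By Lemma 2.1(iii), $\|\Delta u^k\|\lesssim r$ for $k\ge n$. The multiplier updates and the rows of (2.1) for $y_1,\dots,y_s$ then give

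$$y_l^k-y_0^k=O(r),\qquad Dy_0^k=O(r),\qquad\lambda_l^k=O(r)\qquad(k>n). \tag{4.8}$$

Define $z^k:=M^{-1}\mathbf 1^\top(\Gamma^{-1}-U)y^k$. By (4.4) and (4.8), $z^k=y_0^k+O(r)$ for $k>n$. The sum of the primal rows of (2.1) and the update of $\nu$ read

$$M\Delta z^k=-\tfrac2LEy_0^{k+1}+D\nu^{k+1},\qquad\Delta\nu^k=-Dy_0^{k+1}.$$

In both cases $\|D\|\le2/\sqrt L$. Hence $\xi^k:=(z^k,\nu^k)$ satisfies $\Delta\xi^k=\mathcal L\xi^{k+1}+O(r/\sqrt L)$ for $k>n$. Taking the $V$-inner product with $\xi^{k+1}$ and using (4.7), we get

$$(1+c/L)\|\xi^{k+1}\|_V\le\|\xi^k\|_V+O(r/\sqrt L).$$

Since $\|\xi^{n+1}\|\lesssim1$, iterating this inequality and using (4.8) gives

$$\|u^{2n+1}\|\lesssim(1+c/L)^{-n}+\sqrt L\,r\lesssim\sqrt{L/n}.$$

Lemma 2.1(i) extends the bound to all indices. □

For the lower bound we use a theorem of Davies and Simon [4]. If $T$ is an $n\times n$ matrix with $\|T\|\le1$ in an inner product norm, and if $|\zeta|=1$, then every $v\ne0$ satisfies

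$$\mathrm{dist}(\zeta,\mathrm{spec}\,T)\le\cot\Big(\frac{\pi}{4n}\Big)\frac{\|(T-\zeta I)v\|}{\|v\|}\le2n\,\frac{\|(T-\zeta I)v\|}{\|v\|}. \tag{4.9}$$

**LEMMA 4.2.** *Consider the oscillator (4.3) with any grouping, any $\mu>0$ and any step sizes $\tau_l\in(0,4/3]$. Then*

$$1-\varrho\lesssim\bar\tau\sigma^2+\sigma^3+\sigma\delta,\qquad\text{where }\ \delta:=\Big|\chi-\frac{2t}{1+t^2}\Big|.$$

*Proof.* Multiplying the objective and the multipliers by $\mu$ reduces the claim to $\mu=1$, with a rescaled objective. The argument below does not depend on this rescaling. We may also assume that $\sigma$ is below a small absolute constant, since otherwise the bound is trivial.

Define $\theta>0$ by $\theta^2:=\sigma^2(1+t^2)/M_{11}$. Since $\kappa\bar\tau<1$, we have $\theta\asymp\sigma\sqrt{\bar\tau}$. By (4.5),

$$\|D^2-\theta^2M\|=\sigma^2(1+t^2)\delta. \tag{4.10}$$

We construct a complex approximate eigenvector. Let $p:=(\Gamma^{-1}-U)\mathbf 1e_1$, whose parts satisfy $\|p_l\|\lesssim1/\tau_l$. For $l\ge1$ put

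$$\lambda_l:=-\mathrm i\theta P^{-1}p_l,\qquad g_l:=\mathrm i\theta P^{-1}\lambda_l .$$

Also put $g_0:=0$, $y:=\mathbf 1e_1+g$ and $\nu:=-De_1/(\mathrm i\theta)$. Then $\|g_l\|\lesssim\theta^2/\tau_l\lesssim\sigma^2$. For small $\sigma$ this gives

$$\|\Gamma^{-1/2}g\|\lesssim\sigma^2\bar\tau^{-1/2},\qquad\|\Gamma^{-1/2}y\|\ge\tfrac12\bar\tau^{-1/2}. \tag{4.11}$$

Write $\lambda=(\lambda_1,\dots,\lambda_s,\nu)$. By construction, $\mathcal Ay+\mathrm i\theta\lambda=0$. Since $y_0=e_1$, the Hessian of the objective annihilates $y$. The vector $-\mathcal A^\top\lambda+\mathrm i\theta p$ vanishes in positions $1,\dots,s$. By (4.4), its part in position $0$ is

$$\frac1{\mathrm i\theta}(D^2-\theta^2M)e_1-\mathrm i\theta D^2e_1. \tag{4.12}$$

Pass to normalized coordinates, and let $v:=(\Gamma^{-1/2}y,\lambda)$. In these coordinates $\|\mathcal A\|^2\le0.4$ and $\|U\|\le0.8$. Put $Q:=\mathrm{diag}(I-U,I)$. The vector $(\Phi+\mathrm i\theta Q)v$ has zero dual part. Its primal part is the sum of (4.12), scaled by $\sqrt{\tau_0}$, and $\mathrm i\theta(I-U)\Gamma^{-1/2}g$. By (4.10) and (4.11),

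$$\|(\Phi+\mathrm i\theta Q)v\|\lesssim\frac{\sigma^2\delta}{\theta}+\theta\sigma^2\bar\tau^{-1/2}\lesssim(\sigma\delta+\sigma^3)\|v\|.$$

Monotonicity of $\Phi$ and $\|U\|\le0.8$ give $\|(\Phi+Q)^{-1}\|\le5$. By (2.1), $T=(\Phi+Q)^{-1}Q$, and hence

$$v-(1-\mathrm i\theta)Tv=(\Phi+Q)^{-1}(\Phi+\mathrm i\theta Q)v.$$

The number $(1-\mathrm i\theta)^{-1}$ is within $\theta^2$ of a point $\zeta$ of the unit circle. Therefore

$$\|(T-\zeta I)v\|\lesssim(\theta^2+\sigma\delta+\sigma^3)\|v\|.$$

By (2.5), $T$ has norm at most one with respect to $\|\cdot\|_H$, and here $0.6I\preceq H\preceq I$. Its order is at most $12$. The lemma now follows from (4.9). □

**4.2. Sharpness of the exponents.** We first give a problem on which LAL is faster than APGM for every choice of the parameters of APGM.

**THEOREM 4.3.** *For every integer $L\ge100$ there is a convex quadratic program with two blocks, $O(L)$ variables, a unique KKT point, $\|A_1\|=\|A_2\|=1$ and $\|\mathcal A\|^2=2$, such that the following hold.*

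(i) *LAL with $\mu=1$ and $\tau_1=\tau_2=1/2$ has halving time $O(L)$.*

(ii) *For either order of the two blocks and all $\mu,\tau_1,\tau_2>0$, APGM satisfies*

$$1-\varrho\lesssim\Big(\frac L\tau+\tau L^2\Big)^{-1}\le L^{-3/2},\qquad\tau:=\min\{\tau_1,\tau_2\}.$$

*Proof.* Give each block an anchor of weight $1$ and an anchor of weight $L^{-1/2}$. Join the blocks by one link. For each integer $j$ with $\sqrt L\le j\le L/36$, add an oscillator with $s=1$, $\sigma=1/j$ and $t=j/L$. The matrix norms are as stated, and (i) follows from Lemma 4.1.

For (ii), the anchors of weight $1$ allow us to assume $\tau_1,\tau_2<4/3$, since otherwise $\varrho\ge1$. By (4.2), the other anchors give

$$1-\varrho\le\tau/L. \tag{4.13}$$

Every oscillator has $\kappa=1$ and the same $\bar\tau$, with $\tau/2\le\bar\tau<2/3$. By (4.5), $\bar\tau/25\le\chi\le1/36$. Let $t_*\in(0,1)$ solve $2t_*/(1+t_*^2)=\chi$. Then $\chi/2\le t_*\le\chi$, so

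$$\tau/100\le\bar\tau/50\le t_*\le1/36 .$$

If $t_*<2/\sqrt L$, then $\tau L^2\lesssim L/\tau$, and (4.13) proves the claim.

Otherwise, let $j:=\lfloor Lt_*\rfloor$. Then $\sqrt L\le Lt_*/2\le j\le L/36$, so this oscillator is present. The function $2t/(1+t^2)$ is $2$-Lipschitz, which gives $\delta\le2/L$. Also $\bar\tau\le100j/L$ and $j^2\ge L$. By Lemma 4.2,

$$1-\varrho\lesssim\frac{\bar\tau}{j^2}+\frac1{j^3}+\frac1{jL}\lesssim\frac1{jL}\lesssim\frac1{\tau L^2}.$$

Together with (4.13), this proves (ii). □

On this problem, APGM with $\mu=m$ and $\tau_1=\tau_2=\tau=1/(2m^2)$ has halving time of order exactly

$$L/\tau+\tau L^2 .$$

The upper bound is Theorem 3.2(b), and the lower bound follows from (4.1). So Theorem 3.2(b) is sharp for every $m$, and steps of order $L^{-1/2}$ give the optimal order $L^{3/2}$. With its largest admissible steps $\tau_1=\tau_2=1$, APGM has halving time $\Omega(L^2)$ for every $\mu$.

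We next treat the exponent two.

**THEOREM 4.4.** *Let $e(\mathcal G,\mathcal G')=2$. For every integer $L\ge100$ there is a convex quadratic program with at most $N+6$ variables and a unique KKT point such that the following hold.*

(i) *The grouping $\mathcal G$, with $\mu=1$ and the largest admissible common step size in each group, has halving time $O(L)$.*

(ii) *The grouping $\mathcal G'$ has $1-\varrho\lesssim L^{-2}$ for all positive $\mu,\tau_1,\dots,\tau_N$.*

*If $\mathcal G'$ is nontrivial, one can also arrange that its largest group step sizes are $1$ and $1$, while those of $\mathcal G$ are $1$ and $1/2$.*

*Proof.* The grouping $\mathcal G$ is nontrivial. If each group of $\mathcal G'$ were contained in a group of $\mathcal G$, the two groupings would agree up to order. Hence some pair of blocks is separated by $\mathcal G$ and not by $\mathcal G'$. Put an oscillator with $s=1$ and $D=I/L$ on this pair, and give every block an anchor of weight $1$.

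If $\mathcal G'$ is nontrivial, the same argument gives a pair separated by $\mathcal G'$ and not by $\mathcal G$. Put a link on that pair. This produces the stated step sizes.

Under $\mathcal G$ we have $\kappa=1$, and Lemma 4.1 gives (i). For (ii) we may assume, by (4.2), that all steps are below $4/3$. Under $\mathcal G'$ we have $\kappa=t=0$, so $\delta=0$ for all step sizes. Lemma 4.2 with $\sigma=1/L$ gives (ii). □

Thus the rule of choosing the longest steps can strictly prefer a grouping that is quadratically slower.

**COROLLARY 4.5.** *For all groupings $\mathcal G,\mathcal G'$ and every integer $L\ge100$, there is a convex quadratic program with $K(\mathcal G)\asymp L$ and $K(\mathcal G')\asymp L^{e(\mathcal G,\mathcal G')}$.*

*Proof.* For $e=2$, use Theorem 4.4. For $e=3/2$, place the problem of Theorem 4.3 on two blocks separated by $\mathcal G'$, and give every other block an anchor of weight $1$. For $e=1$, give every block anchors of weights $1$ and $L^{-1/2}$, and use (4.2) and Lemma 4.1. In each case $K(\mathcal G)\lesssim L$, and (4.1) gives $K(\mathcal G')\gtrsim L^e$. Corollary 3.3 gives the reverse inequalities. □

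**4.3. How to choose a grouping.** Let $K_{\min}:=\min_{\mathcal G}K(\mathcal G)$. By Corollary 3.3, an arbitrary grouping satisfies $K(\mathcal G)\lesssim K_{\min}^2$. We show that no efficient rule guarantees a smaller exponent unless P = NP.

**THEOREM 4.6.** *Fix $\epsilon\in(0,1)$ and a polynomial $p$. Suppose that a polynomial-time algorithm, given any rational convex quadratic program (1.1) of encoding length $\ell$ with a unique KKT point, returns a grouping with*

$$K(\mathcal G)\le p(\ell)\,K_{\min}^{2-\epsilon}.$$

*Then P = NP. This holds even if the inputs are restricted to problems in which every nonempty group of blocks has a constraint matrix of norm one.*

*Proof.* We reduce from set splitting, which is NP-complete for sets of size two or three [8]. The input is a family of such subsets of $\{1,\dots,N\}$. The question is whether some partition into two groups splits every set.

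Put $L:=100\cdot2^N$, and give each block an anchor of weight $1$. For each set, place an oscillator with $D=I/L$ on its blocks, where $s+1$ is the size of the set. The resulting problem has encoding length polynomial in $N$. Every nonempty group has a constraint matrix of norm one.

If $\mathcal G$ splits every set, all oscillators have $\kappa\ge1$. Lemma 4.1 with unit parameters gives $K(\mathcal G)\lesssim L$. If some set is not split, its oscillator has $\delta=0$. Then (4.2), Lemma 4.2 and (4.1) give $K(\mathcal G)\gtrsim L^2$.

Suppose that a splitting exists. The algorithm returns a grouping with $K(\mathcal G)\lesssim p(\ell)L^{2-\epsilon}$, which is $o(L^2)$ as $N\to\infty$. For all large $N$ this grouping must split every set. Checking the returned grouping therefore decides set splitting. □

## 5. Conclusions

We determined how much the grouping of the variables can change the local halving time of APGM on a fixed convex problem, when constant admissible parameters are tuned for each grouping. Exchanging the two groups costs at most a constant factor. Passing from LAL to APGM can raise the halving time to the power $3/2$, and any other change can square it. These exponents are exact, and selecting a grouping with a better guarantee than the square is NP-hard.

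The lower bounds use specially constructed problems, so they do not conflict with the experiments in [10]. They show that neither longer steps nor newer information guarantees faster convergence. Our results do not cover adaptive parameters or restarts. The problem attaining the exponent $3/2$ grows with $L$, and we do not know whether this exponent can be attained in bounded dimension.
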